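# Constant-Competitive Tracking with Path-Length Effort for All Bracket-Generating Driftless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that every smooth driftless system satisfying the Lie algebra rank condition can track an unknown moving target at a cost within a constant factor of the best trajectory planned with full knowledge of the future. The objective is $\int(|x-y|^p+|u|)\,dt$ with $p\ge1$, so the full state is tracked and effort is measured by path length. The target $y$ is any measurable curve in a fixed compact set, and the factor depends on neither the target nor the time horizon. Brackets of any order and singular configurations are allowed. The controller avoids static obstacles and respects any prescribed saturation limit. Each action corrects only part of the error, selected by the singular values of a weighted matrix of Lie brackets. Two examples mark the limits of the result. It can fail when the effort is $|u|^q$, for every $q>1$. For deterministic controllers, it can also fail when targets are replaced by arbitrary convex sets.

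## 1 Introduction

Wheeled and underwater vehicles are often asked to follow targets whose future motion is unknown. When the vehicle is underactuated, errors of the same size can have very different prices. A car removes a small longitudinal error $\varepsilon$ by driving a distance $\varepsilon$, but needs a maneuver of length about $\varepsilon^{1/3}$ to remove a lateral one. Such maneuvers can be generated by sinusoids (Murray and Sastry, 1993), Lie bracket sequences (Lafferriere and Sussmann, 1993), or trajectory optimization.

These methods determine how to reach a given state. They do not determine whether the maneuver is worth making when the target may move again. A controller that corrects every error wastes effort, while one that postpones expensive corrections accumulates tracking cost.

### 1.1 Myopic Actions and Offline Optimization

Mamakoukas, MacIver and Murphey (2018) proposed choosing one action at a time from second-order needle variations of the objective. They argued that such actions suit moving targets because they do not rely on later decisions, and they observed performance comparable to offline optimization in simulation. Their analysis concerns descent of the objective for systems controllable with first-order Lie brackets. They left general controllable systems to future work.

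This paper asks whether the observed comparison can be made a theorem for all controllable kinematic systems. Can a controller that sees only the past come within a constant factor of the offline global optimum, on every target? A controller with this property is called *constant-competitive*.

We measure effort by $\int|u|\,dt$, which for a needle action is its amplitude times its duration. Our actions are short maneuvers rather than single needles, and no theorem of that paper is used.

### 1.2 Paper Contribution and Structure

The answer is yes for every smooth bracket-generating driftless system, provided that the full state is tracked and the target stays in a compact set. We prove three results under these assumptions.

- Theorem 1 constructs an action that halves the tracking error. Whenever another vehicle is much closer to the target, the action is paid for by the decrease of a potential between the two vehicles.
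- Theorem 2 gives a memoryless randomized controller, and a deterministic controller with memory, for arbitrary sequences of targets and radial penalties.
- Theorem 3 gives a deterministic, saturated, collision-free controller in continuous time with $J_T\le C\,J_T^*$ for all targets and horizons. Here $J_T=\int_0^T(|x-y|^p+|u|)\,dt$ with $p\ge 1$, and $J_T^*$ is its offline infimum.

Section 2 reviews earlier work. Section 3 constructs the action and the potential. Section 4 presents the controllers. Section 5 discusses wheeled vehicles and gives the two counterexamples.

## 2 Existing Methods for Tracking Moving Targets

### 2.1 Methods for Nonholonomic Controllable Systems

Steering between two given states is well understood (Chitour, Jean and Long, 2013). The offline cost of following a prescribed inadmissible curve is the subject of motion planning complexity (Jean, 2001).

Among feedback methods, transverse functions keep the error below a chosen level (Morin and Samson, 2003), while universal asymptotic tracking by continuous feedback meets topological obstructions (Lizárraga, 2004). Predictive control stabilizes a fixed state when the stage cost is adapted to the brackets (Coron, Grüne and Worthmann, 2020; Krendelsberger et al., 2026). These results do not compare a causal controller with the offline optimum on an arbitrary moving target.

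### 2.2 Competitive Control and Chasing Problems

Competitive controllers are known for linear systems (Shi et al., 2020; Goel and Hassibi, 2021) and for a structured class of nonlinear systems (Pan et al., 2021). Lin et al. (2022) bound the regret of nonlinear predictive control under uniform controllability and perturbation assumptions. The linearization of an underactuated driftless system at rest is not controllable.

When movement is priced by a norm, the convex chasing problem of Friedman and Linial (1993) has a finite competitive ratio in every dimension (Bubeck et al., 2019; Sellke, 2020; Argue et al., 2021). Argue, Gupta and Guruganesh (2020) treat well-conditioned costs, which are the closest analogue of ours. Proposition 5 shows that the general convex theorem is false for nonholonomic movement.

We borrow three devices from online algorithms:

- balancing movement against loss (Bansal et al., 2015; Chen, Goel and Wierman, 2018);
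- making an expensive move with small probability (Westbrook, 1994);
- removing randomness by means of a potential (Ben-David et al., 1994).

The geometric input is the theorem of Nagel, Stein and Wainger (1985). To our knowledge, the choice of action and the potential in Section 3 are new.

## 3 Corrective Actions Based on Nonlinear Controllability

In this section, we describe small reachable sets by ellipsoids and use their axes to decide which part of an error to correct.

### 3.1 Dynamics and Control Distance

Consider the system

$$\dot x=\sum_{i=1}^M h_i(x)u_i,\qquad x(0)=x_0. \tag{1}$$

**Assumption 1.** The state space $\mathcal X\subset\mathbb R^N$ is a connected smooth embedded submanifold of dimension $n$, without boundary. The $h_i$ are smooth vector fields on $\mathcal X$.

The set $\mathcal X$ need not be closed. Static obstacles are included by taking $\mathcal X$ to be a component of the open collision-free region.

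**Assumption 2.** The $h_i$ and their iterated Lie brackets span $T_x\mathcal X$ at every $x$.

The $h_i$ need not be independent, and the order of the brackets needed may vary with $x$.

**Assumption 3.** The initial state and all targets lie in a compact set $\mathcal K\subset\mathcal X$.

The *length* of a trajectory is $\int|u|\,dt$. Let $d(x,x')$ be the infimum of the lengths of trajectories in $\mathcal X$ from $x$ to $x'$. By the Chow–Rashevsky theorem, $d$ is a finite metric inducing the topology of $\mathcal X$ (Jean, 2012, Section 2). The symbols $|\cdot|$ and $\operatorname{dist}$ always refer to the Euclidean norm.

Put $\mathcal K_j=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal K)\le ja\}$, where $a>0$ is so small that $\mathcal K_3$ is compact. Sufficiently short trajectories starting in $\mathcal K_2$ stay in $\mathcal K_3$. All local estimates below take place there.

For a word $I=i_1\cdots i_k$, write $|I|=k$ and $h_I=[h_{i_1},[h_{i_2},\dots,h_{i_k}]]$. Fix $r$ such that the $h_I$ with $|I|\le r$ span the tangent space on $\mathcal K_3$. The standard distance estimate is

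$$c|x-x'|\le d(x,x')\le C|x-x'|^{1/r},\qquad x,x'\in\mathcal K_3. \tag{2}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the system and $\mathcal K$. Their values may change between lines.

### 3.2 Dependence of Reachable Sets on Lie Bracket Structure

For $\rho\ge0$, let $B(x,\rho)$ be the matrix with columns $\rho^{|I|}h_I(x)$, $|I|\le r$. Let $E(x,\rho)\subset T_x\mathcal X$ be the image of the unit ball under $B(x,\rho)$. The semi-axes of this ellipsoid are the singular values

$$\sigma_1(x,\rho)\ge\dots\ge\sigma_n(x,\rho).$$

For $t\ge1$, rescaling the coefficients gives $tE(x,\rho)\subset E(x,t\rho)\subset t^rE(x,\rho)$. Hence

$$t\,\sigma_i(x,\rho)\le\sigma_i(x,t\rho)\le t^r\sigma_i(x,\rho). \tag{3}$$

For $x\in\mathcal K_3$ and $\rho\le1$, we also have $c\rho^r\le\sigma_n\le\sigma_1\le C\rho$.

**Proposition 1.** *There are $C_0\ge1$ and $\rho_0>0$ such that the following hold for $x\in\mathcal K_1$ and $0<\rho\le\rho_0$.*

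*(i) For every $\xi\in E(x,\rho)$, there is $x'$ with $d(x,x')\le C_0\rho$ and $|x'-x-\xi|\le C_0\rho|\xi|$.*

*(ii) If $d(x,x')\le\rho$, then $\operatorname{dist}(x'-x,E(x,C_0\rho))\le C_0\rho|x'-x|$.*

*(iii) If $d(x,x')\le\rho$, then $C_0^{-1}\sigma_i(x,\rho)\le\sigma_i(x',\rho)\le C_0\sigma_i(x,\rho)$ for every $i$.*

*Proof.* See the Appendix. ∎

The errors in (i) and (ii) are small relative to the net displacement. This matters because a parking maneuver can be much longer than its displacement.

Now fix $x\in\mathcal K_1$ and a nonzero error $e\in T_x\mathcal X$. In the ellipsoid model, the error left after spending length $\rho$ is

$$\varepsilon(\rho)=\operatorname{dist}(e,E(x,\rho)).$$

This function is continuous and nonincreasing, with $\varepsilon(0)=|e|$. Each $\sigma_i(x,\cdot)$ increases continuously and strictly from $0$ to $\infty$. There are therefore unique $\rho_i>0$ with

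$$\varepsilon(\rho_i)=\sigma_i(x,\rho_i)=:\varepsilon_i,\qquad i=1,\dots,n. \tag{4}$$

They satisfy $\rho_1\le\dots\le\rho_n$ and $|e|\ge\varepsilon_1\ge\dots\ge\varepsilon_n>0$. For small $e$, we have $\rho_n\le C|e|^{1/r}$. Set $\varepsilon_{n+1}=0$.

The budget $\rho_{i+1}$ may be far larger than $\rho_i$. The next result shows that doubling $\rho_i$ already achieves comparable accuracy.

**Proposition 2.** *We have $\varepsilon_1\ge|e|/2$ and $\varepsilon(2\rho_i)\le5\varepsilon_{i+1}$ for $i=1,\dots,n$.*

*Proof.* The first claim follows from $|e|\le\sigma_1(x,\rho_1)+\varepsilon(\rho_1)=2\varepsilon_1$.

Let $E=E(x,\rho_i)$, and let $U$ be the span of its $i$ longest axes. Then $E$ contains the ball of radius $\varepsilon_i$ in $U$. Write

$$e=\xi+b'+b'',\qquad \xi\in E,\quad b'\in U,\quad b''\perp U,\quad |b'+b''|=\varepsilon_i.$$

Since $b'\in E$, we have $\xi+b'\in2E\subset E(x,2\rho_i)$. Thus $\varepsilon(2\rho_i)\le|b''|$. This finishes the proof if $b''=0$, which always holds for $i=n$.

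Otherwise, let $E'=E(x,\rho_{i+1})\supset E$. The space $U\oplus\mathbb Rb''$ has dimension $i+1$, so it contains a unit vector $\omega$ orthogonal to the $i$ longest axes of $E'$. Then $|\langle\omega,v\rangle|\le\varepsilon_{i+1}$ for all $v\in E'$. It follows that

$$|\langle\omega,e\rangle|\le2\varepsilon_{i+1},\qquad |\langle\omega,b''\rangle|\le4\varepsilon_{i+1}.$$

The component of $\omega$ along $b''$ has norm at most $4\varepsilon_{i+1}/|b''|$. Its component in $U$ has norm at most $\varepsilon_{i+1}/\varepsilon_i\le\varepsilon_{i+1}/|b''|$. Adding these bounds gives $1\le5\varepsilon_{i+1}/|b''|$. ∎

### 3.3 Existence of Actions That Decrease a Potential

The definitions below use parameters $\theta,\kappa\in(0,\tfrac12]$ and $e_0>0$, which are fixed in the proof of Theorem 1.

**Definition 1 (action).** For a state $x\in\mathcal K_1$ and a target $y\in\mathcal K$, define a new state $x^+=\mathcal N(x,y)$ and a nominal length $\lambda=\lambda(x,y)$ as follows.

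- If $x=y$, set $x^+=x$ and $\lambda=0$.
- If $|x-y|>e_0$, set $x^+=y$ and let $\lambda$ be the $d$-diameter of $\mathcal K_1$.
- Otherwise, let $e$ be the orthogonal projection of $y-x$ onto $T_x\mathcal X$, and solve (4). Let $i$ be the first index with $\varepsilon_{i+1}\le\theta\varepsilon_i$. Let $\xi$ be the point of $E(x,2\rho_i)$ nearest to $e$. Take $x^+$ from Proposition 1(i) with $\rho=2\rho_i$, and set $\lambda=2C_0\rho_i$.

In every case $d(x,x^+)\le\lambda$. The action stops at the first large gap in the sequence $\varepsilon_i$ and leaves the remaining error uncorrected.

**Definition 2 (potential).** For $x,z\in\mathcal X$, let

$$\Phi_i(x,z)=\inf\Big\{d(x,x')+\rho+d(z',z):\ x',z'\in\mathcal X,\ \rho\ge0,\ |x'-z'|\le\sigma_i(x',\rho)\Big\},$$

and let $\Phi=\sum_{i=1}^n\kappa^i\Phi_i$.

Thus $\Phi_i$ is the cost of traveling from $x$ to $z$ when one jump in any direction is allowed, priced by the $i$-th axis of the ellipsoid. By the triangle inequality, each $\Phi_i$ is 1-Lipschitz for $d$ in each argument, and $0\le\Phi_i\le d$. The same holds for $\Phi$, because $\kappa\le\frac12$.

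**Theorem 1.** *Under Assumptions 1–3, there are parameters $\theta,\kappa,e_0$ and constants $A\ge1$, $\gamma>0$ such that, for all $x\in\mathcal K_1$ and $y\in\mathcal K$:*

*(a) $x^+\in\mathcal K_1$ and $|x^+-y|\le\frac12|x-y|$;*

*(b) every $z\in\mathcal X$ with $A|z-y|\le|x-y|$ satisfies*

$$\Phi(x^+,z)\le\Phi(x,z)-\gamma\lambda(x,y).$$

*Proof.* The case $x=y$ is trivial. In this proof, the constants $c$ and $C$ do not depend on the parameters being chosen.

Given $\theta$, take $A\ge\theta^{-n}$. Take $e_0\le\min\{a,\theta^n\}$ so small that the local estimates apply and, whenever $0<|x-y|\le e_0$,

$$|e|\ge\tfrac12|x-y|,\qquad \rho_n\le\min\{\theta^n,\rho_0/(2C_0)\}.$$

This is possible because $|y-x-e|\le C|y-x|^2$ and $\rho_n\le C|e|^{1/r}$.

Suppose first that $0<|x-y|\le e_0$. Let $i$ be the index in Definition 1, and write $\rho=\rho_i$.

*Step 1: the remaining error.* By Proposition 2 and the minimality of $i$, we have $\varepsilon_i\ge\theta^{n-1}|e|/2$. Hence, for $z$ as in (b), each of $\rho|e|$, $|y-x|^2$ and $|z-y|$ is at most $C\theta\varepsilon_i$.

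Proposition 2 gives $|e-\xi|\le5\theta\varepsilon_i$. Also $|\xi|\le|e|$, since $\xi$ is a projection onto a convex set containing $0$. Proposition 1(i) now yields

$$|x^+-y|+|x^+-z|+|z-x-e|\le C\theta\varepsilon_i. \tag{5}$$

For small $\theta$, this proves (a).

*Step 2: the $i$-th potential is large before the action.* We claim that

$$\Phi_i(x,z)\ge\alpha\rho \tag{6}$$

for a constant $\alpha\in(0,1/C_0]$ that works for all sufficiently small $\theta$.

Suppose that (6) fails, and put $s=\alpha\rho$. There are then $x',z'$ with $d(x,x')+d(z',z)<s$ and $|x'-z'|\le\sigma_i(x',s)$. By Proposition 1(iii) and (3),

$$|x'-z'|\le C_0\sigma_i(x,\alpha\rho)\le C_0\alpha\varepsilon_i.$$

Take a control of length less than $s-d(x,x')$ that steers $z'$ to $z$, and apply it at $x'$. It reaches a point $x''$ with $d(x,x'')<s$. Grönwall's inequality gives $|x''-z|\le C\alpha\varepsilon_i$.

By (5), $|x''-x-e|\le C(\alpha+\theta)\varepsilon_i$, and in particular $|x''-x|\le C|e|$. Proposition 1(ii) then gives

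$$\varepsilon(C_0s)\le C(\alpha+\theta)\varepsilon_i+C\rho|e|\le C(\alpha+\theta)\varepsilon_i.$$

Since $C_0s\le\rho$, the left side is at least $\varepsilon_i$. This is a contradiction when $\alpha$ and $\theta$ are small. Fix such an $\alpha$.

*Step 3: the first $i$ potentials are small after the action.* Let $l\le i$. Since $d(x,x^+)\le\lambda=2C_0\rho$, Proposition 1(iii) and (3) give

$$\sigma_l(x^+,\lambda)\ge C_0^{-1}\sigma_i(x,2C_0\rho)\ge\varepsilon_i.$$

By (3), $\sigma_l(x^+,t\lambda)\ge t^r\varepsilon_i$ for $t\le1$. Take $t=(C\theta)^{1/r}$ with $C$ from (5). The direct jump from $x^+$ to $z$ is then admissible in Definition 2 at price $t\lambda$, so

$$\Phi_l(x^+,z)\le C\theta^{1/r}\rho,\qquad l\le i. \tag{7}$$

*Step 4: summation.* For $l>i$, the Lipschitz property gives $\Phi_l(x^+,z)\le\Phi_l(x,z)+2C_0\rho$. Together with (6) and (7), this yields

$$\Phi(x^+,z)-\Phi(x,z)\le\big(-\alpha\kappa^i+C\theta^{1/r}+4C_0\kappa^{i+1}\big)\rho.$$

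Set $\kappa=\alpha/(16C_0)$. Then fix $\theta$ small enough for Steps 1–3 and for $C\theta^{1/r}\le\alpha\kappa^n/4$, and fix $e_0$ accordingly. The right side is at most $-\alpha\kappa^n\rho/2$, which is a fixed negative multiple of $\lambda$.

*Step 5: large errors.* Suppose that $|x-y|>e_0$. Then $x^+=y$, so (a) holds. Since $A\ge2$, we have $|x-z|\ge e_0/2$.

If a sum in the definition of $\Phi_1(x,z)$ has a sufficiently small value $s$, then each of $|x-x'|$, $|x'-z'|$ and $|z'-z|$ is at most $Cs$. Hence $\Phi(x,z)\ge\kappa\Phi_1(x,z)\ge c\kappa e_0$.

On the other hand, $|z-y|\le C/A$. For large $A$, (2) gives $\Phi(y,z)\le d(y,z)\le CA^{-1/r}$. Enlarge $A$ until this is at most $c\kappa e_0/2$. The potential then drops by at least $c\kappa e_0/2$. Since $\lambda$ is a constant in this case, (b) holds for small enough $\gamma$. ∎

## 4 Control Synthesis

In this section, we decide how many actions to apply and compare the result with the offline optimum. We treat a sequence of targets first and continuous time afterwards.

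### 4.1 Algorithmic Description

A *request* is a pair $(y,\varphi)$. Here $y\in\mathcal K$ is a target, and $\varphi:[0,\infty)\to[0,\infty]$ is a nondecreasing penalty with $\varphi(t)\to0=\varphi(0)$ as $t\to0$. A controller at $x$ answers by moving to a state $X$, and it pays $d(x,X)+\varphi(|X-y|)$.

> **Algorithm 1.** If $x=y$, stay. Otherwise:
>
> 1. Set $x^0=x$ and $L_0=0$. Compute successively $x^{j+1}=\mathcal N(x^j,y)$, $L_{j+1}=L_j+\lambda(x^j,y)$ and $\varphi^j=\varphi(|x^j-y|)$.
> 2. Stop at the first $j$ with $\varphi^j<L_{j+1}$, and put $s=\max\{L_j,\varphi^j\}$.
> 3. If $s=L_j$, move to $x^j$. If not, move to $x^{j+1}$ with probability $(s-L_j)/(L_{j+1}-L_j)$, and to $x^j$ with the remaining probability.

The algorithm terminates because $L_1>0$ and, by Theorem 1(a), $\varphi^j\to0$. It uses only the current state and the current request.

Put $\Psi=(2/\gamma)\Phi$ and $C_1=2+2/\gamma$.

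**Proposition 3.** *For every $x\in\mathcal K_1$, every request and every $z\in\mathcal X$, the output $X$ of Algorithm 1 satisfies*

$$\mathbb E\big[d(x,X)+\varphi(|X-y|)+\Psi(X,z)\big]\le\Psi(x,z)+C_1\,\varphi(A|z-y|). \tag{8}$$

*Proof.* If $x=y$ or $s=0$, there is no movement and no penalty. Assume that $s>0$. The expected nominal length is $s$, and the penalty is at most $\varphi^j\le s$. The expected payment is thus at most $2s$.

Let $x^b\to x^{b+1}$ be the last action taken with positive probability. Then $s\le\varphi^b$. Indeed, either $b=j$ and $s=\varphi^j$, or $b=j-1$ and $s=L_j\le\varphi^{j-1}$ by the minimality of $j$.

If $A|z-y|\le|x^b-y|$, then Theorem 1(b) applies to every action taken, since the errors $|x^l-y|$ decrease with $l$. The expected value of $\Psi$ drops by at least $2s$, which proves (8).

Otherwise, $s\le\varphi^b\le\varphi(A|z-y|)$. The expected value of $\Psi$ rises by at most $2s/\gamma$, and (8) follows again. ∎

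### 4.2 Comparison to Offline Optimization

**Theorem 2.** *Let Assumptions 1–3 hold. Let $(y_k,\varphi_k)$ be any finite sequence of requests that does not depend on the controller's random choices. For every sequence $z_0=x_0,z_1,z_2,\dots$ in $\mathcal X$, the states $X_k$ produced by Algorithm 1 from $X_0=x_0$ satisfy*

$$\mathbb E\sum_k\big[d(X_{k-1},X_k)+\varphi_k(|X_k-y_k|)\big]\le C_1\sum_k\big[d(z_{k-1},z_k)+\varphi_k(A|z_k-y_k|)\big]. \tag{9}$$

*There is also a deterministic causal controller, with states in $\mathcal K_1$, that satisfies (9) with $C_1^2$ and $A^2$ in place of $C_1$ and $A$.*

*Proof.* Apply (8) with $x=X_{k-1}$ and $z=z_k$, and use

$$\Psi(X_{k-1},z_k)\le\Psi(X_{k-1},z_{k-1})+C_1d(z_{k-1},z_k).$$

Summation gives (9), because $\Psi\ge0$ and $\Psi(x_0,x_0)=0$.

For the deterministic controller, we follow Ben-David et al. (1994). Let $Z_k$ be the states of Algorithm 1 run on the requests $(y_k,\varphi_k(A\,\cdot))$. The law of $Z_k$ has finite support and is determined by the first $k$ requests. Put $\Psi_k(x)=\mathbb E\,\Psi(x,Z_k)$.

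Algorithm 1 has at most two possible outputs $X$ from the state $x_{k-1}$ and the request $(y_k,\varphi_k)$. Let $x_k$ be one that minimizes

$$d(x_{k-1},X)+\varphi_k(|X-y_k|)+\Psi_k(X).$$

Average (8) over $z$ with the law of $Z_k$. Since a minimum does not exceed an average,

$$d(x_{k-1},x_k)+\varphi_k(|x_k-y_k|)+\Psi_k(x_k)\le\Psi_k(x_{k-1})+C_1\mathbb E\,\varphi_k(A|Z_k-y_k|).$$

Moreover, $\Psi_k(x_{k-1})\le\Psi_{k-1}(x_{k-1})+C_1\mathbb E\,d(Z_{k-1},Z_k)$. Sum over $k$, and then apply (9) to the sequence $Z_k$. ∎

Two special cases are worth recording.

*Weighted tracking costs.* Suppose that the $k$-th loss lies between $w_k|x-y_k|^p$ and $\chi w_k|x-y_k|^p$, where $p>0$. With $\varphi_k(t)=w_kt^p$, Algorithm 1 has competitive ratio at most $\chi C_1A^p$, whatever the weights $w_k\ge0$. This includes the losses $\|x-y_k\|_{Q_k}^2$ for positive definite $Q_k$ with condition number at most $\chi$.

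*Waypoints with tolerances.* Let $\varphi_k$ be $0$ on $[0,\epsilon_k]$ and $\infty$ beyond, where $\epsilon_k>0$. Algorithm 1 is then both deterministic and memoryless. It passes within $\epsilon_k$ of each $y_k$ in turn. Its total movement is at most $C_1$ times the length of any trajectory from $x_0$ that passes, in order, within $\epsilon_k/A$ of each $y_k$.

### 4.3 Continuous-Time Tracking with Saturation and Obstacles

For a measurable target $y:[0,\infty)\to\mathcal K$, consider

$$J_T=\int_0^T\big(|x(t)-y(t)|^p+|u(t)|\big)\,dt. \tag{10}$$

Let $J_T^*$ be the infimum of (10) over all trajectories of (1) in $\mathcal X$. The offline planner knows the whole target and has no saturation limit.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $p\ge1$ and $u_{\max}>0$. There is a deterministic controller that uses only past values of the target, satisfies $|u|\le u_{\max}$, keeps the state in a fixed compact subset of $\mathcal X$, and achieves*

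$$J_T\le C\,J_T^*$$

*for every measurable target in $\mathcal K$ and every $T>0$. The constant $C$ depends only on the system, $\mathcal K$, $p$ and $u_{\max}$.*

*Proof.* Constants may now depend on $p$ and $u_{\max}$.

*Steering.* Any $x,x'\in\mathcal K_1$ can be joined, inside one fixed compact set, by a trajectory of length at most $Cd(x,x')$. For nearby points, take a trajectory of length at most $2d(x,x')$. For other pairs, pass through a fine finite net of $\mathcal K_1$ whose points are joined by fixed trajectories. All these lengths are bounded. Choose a period $\Delta$ long enough to traverse each such trajectory with $|u|\le u_{\max}$.

*The controller.* Let $m(x,x')=\min\{1,|x-x'|\}$, which is a metric, and let $I_k=[(k-1)\Delta,k\Delta]$. The vehicle rests during $I_1$. At time $k\Delta$, choose $y_k\in\mathcal K$ to minimize $\int_{I_k}m(y(t),y_k)^p\,dt$. Submit $y_k$ with the penalty $\varphi(t)=\min\{1,t\}^p$ to the deterministic controller of Theorem 2, and obtain $x_k$. During $I_{k+1}$, steer from $x_{k-1}$ to $x_k$.

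*The comparison.* For $w\in\mathcal K_1$ and $z,z'\in\mathcal X$, we have

$$m(z',w)^p\le C\big(m(z,w)^p+d(z,z')\big). \tag{11}$$

If both terms on the right are small, then $z,z'\in\mathcal K_3$, and (11) follows from (2) and $p\ge1$. Otherwise it follows from $m\le1$.

Let $z(\cdot)$ be any trajectory from $x_0$ on $[0,T]$. Let $J^k$ be its cost on $I_k\cap[0,T]$, and put $z_k=z(k\Delta)$ for $k\Delta\le T$. Applying (11) with $w=y(t)$, $z=z(t)$ and $z'=z_k$ gives

$$\int_{I_k}m(z_k,y(t))^p\,dt\le CJ^k,\qquad \int_{I_{k+1}\cap[0,T]}m(z_k,y(t))^p\,dt\le CJ^{k+1}. \tag{12}$$

The first bound holds for $k\ge1$ and the second for $k\ge0$.

A point $w\in\mathcal K$ nearest to $z_k$ satisfies $m(w,y(t))\le2m(z_k,y(t))$. The minimality of $y_k$ therefore gives $\int_{I_k}m(y_k,y(t))^p\,dt\le CJ^k$. By the triangle inequality, $m(y_k,z_k)^p\le CJ^k$.

We also have $d(z_{k-1},z_k)\le J^k$ and $\varphi(A^2t)\le A^{2p}\varphi(t)$. Theorem 2 thus yields

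$$\sum_{1\le k\le T/\Delta}\big[d(x_{k-1},x_k)+m(x_k,y_k)^p\big]\le C\sum_kJ^k. \tag{13}$$

On $I_{k+1}$, the vehicle and the target stay in a fixed bounded set, so

$$|x(t)-y(t)|^p\le C\big[m(x(t),x_k)^p+m(x_k,y_k)^p+m(y_k,z_k)^p+m(z_k,y(t))^p\big].$$

By (11), the first term is at most $Cd(x_{k-1},x_k)$. The effort on $I_{k+1}$ obeys the same bound. For $k=0$, these statements hold with $x_{-1}=y_0=x_0$.

Integrating and summing with (12) and (13) gives $J_T\le C\sum_kJ^k$. Taking the infimum over $z(\cdot)$ completes the proof. ∎

By equivalence of norms, the theorem also holds for the integrand $\|x-y\|_Q^p+\|u\|_R$ with fixed positive definite $Q$ and $R$.

The deterministic controller stores a probability law whose support may double at each request, so we make no efficiency claim for it. Using Algorithm 1 in its place gives the same guarantee in expectation, with no memory beyond the last period.

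## 5 Examples

### 5.1 Differential Drive and Car-Like Vehicles

Consider the differential drive $\dot x=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)$. The semi-axes of $E(x,\rho)$ are comparable to $(\rho,\rho,\rho^2)$. If the lateral error is a small fraction of the total error, the action corrects only heading and longitudinal position. Otherwise it performs a parking maneuver.

Correcting the whole error each time would not be competitive. Take the waypoints

$$y_k=(2k\epsilon,\ (-1)^k\epsilon/A,\ 0),\qquad 1\le k\le1/\epsilon,$$

with tolerance $\epsilon$. Driving straight passes within $\epsilon/A$ of each waypoint and costs $2\epsilon$ per step. A controller that steers exactly to every waypoint outside its tolerance pays at least $c\sqrt{\epsilon/A}$ per step. The ratio is unbounded as $\epsilon\to0$.

For the kinematic car, the semi-axes are comparable to $(\rho,\rho,\rho^2,\rho^3)$. For a car with several trailers, they are not uniformly comparable to fixed powers of $\rho$ near singular configurations. Definition 1 and Theorems 1–3 apply there without change.

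### 5.2 Superlinear Effort Penalties

Among the effort penalties $|u|^q$ with $q\ge1$, only $q=1$ gives a theorem for all systems.

**Proposition 4.** *Let $p\ge1$ and $q>1$. Consider $\dot a=u_1$, $\dot b=au_2$ on $\mathbb R^2$, with $x_0=0$ and $\mathcal K=[-1,1]^2$. No causal controller, even a randomized one, is constant-competitive for $\int_0^T(|x-y|^p+|u|^q)\,dt$ uniformly in $T$.*

*Proof.* Put $\nu=p(1-1/q)>0$ and $v=\delta^{2p/q}$, where $\delta>0$ is small. The target goes through three stages, each of duration $\delta/v$. It moves uniformly to $(\delta,0)$, waits, and returns uniformly to the origin. It then stays at one of the points $(0,\pm\delta^2)$.

The offline vehicle applies $u=(v,0)$, $(0,\pm v)$ and $(-v,0)$ in the three stages and then rests. Its total cost is at most

$$3(\delta/v)(\delta^{2p}+v^q)=6\delta^{1+2\nu}.$$

The causal vehicle's state at the end of the third stage does not depend on the sign. For one choice of sign, its error in $b$ is then at least $\delta^2$ with probability at least $\frac12$. Work on this event, and let $R=|x-y|$ from then on. By Young's inequality, the integrand is at least $R^\nu|u|$. If the total cost is finite, then $\liminf R=0$.

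If $R\ge\delta$ at some time, the vehicle later crosses the annulus $\delta/2\le R\le\delta$. There $|\dot x|\le|u|$, so it pays at least $c\delta^{1+\nu}$.

Otherwise, $\delta^2/2\le R\le\delta$ until the error in $b$ first falls to $\delta^2/2$. Since $|\dot b|\le R|u|$, the cost is at least

$$\int R^{\nu-1}|\dot b|\,dt\ge c\min\{\delta^{1+\nu},\delta^{2\nu}\}.$$

Here $c$ depends on $\nu$. By monotone convergence, the ratio for large $T$ is at least $c\min\{\delta^{-\nu},\delta^{-1}\}$. This is unbounded as $\delta\to0$. ∎

### 5.3 General Convex Requests

In Theorem 2, the penalty is a function of the distance to a target. Convexity cannot replace this structure.

**Proposition 5.** *Consider the bracket-generating system*

$$\dot s=u_1,\qquad \dot a=u_2,\qquad \dot w=(2s+a^2)u_1$$

*on $\mathbb R^3$, started at the origin. No deterministic causal controller can visit every sequence of nonempty compact convex subsets of $[-1,1]^3$ with length bounded by a constant times the offline optimum.*

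*Proof.* Put $b=w-s^2$. Then $\dot b=a^2u_1$, so $|b|\le L^3$ along any trajectory of length $L$ from the origin. Fix an integer $k\ge2$, and take $\delta>0$ so small that $(k^2\delta)^3\le\delta^2/2$.

Make $k^2$ requests. When the controller's first coordinate is $\bar s$, request the convex set

$$\{a=0,\quad 0\le s\le k\delta,\quad |w|\le1,\quad w\ge2\bar s s-\bar s^2+\delta^2\}.$$

The last inequality is equivalent to $b+(s-\bar s)^2\ge\delta^2$. If the controller's total length is at most $k^2\delta$, then $|b|\le\delta^2/2$ throughout, and every request forces $s$ to change by at least $\delta/2$. Its length is therefore at least $k^2\delta/2$ in all cases.

The offline vehicle stays on the curve $a=b=0$ and uses the grid $s\in\{0,\delta,\dots,k\delta\}$. Each request excludes at most two adjacent grid points, so some grid point is excluded at most $2k$ times. The vehicle goes to that point. Whenever the point is excluded, it steps aside by at most $2\delta$ and returns.

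Its length is at most $9k\delta$. The ratio is thus at least $k/18$, and $k$ is arbitrary. ∎

## 6 Conclusion

For smooth bracket-generating driftless systems, with full-state targets in a compact set and effort measured by path length, knowing the future of the target improves the cost by at most a constant factor. The order of the Lie brackets and the presence of singular configurations affect only that constant.

The constant given by the proof is large, and we have not tried to optimize it. The results do not cover drift, moving obstacles, or objectives that penalize only part of the state. It also remains open whether Theorem 3 can be achieved by a deterministic controller with bounded memory.

## References

Argue CJ, Gupta A and Guruganesh G (2020) Dimension-free bounds for chasing convex functions. *COLT*.

Argue CJ, Gupta A, Tang Z and Guruganesh G (2021) Chasing convex bodies with linear competitive ratio. *Journal of the ACM* 68.

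Bansal N, Gupta A, Krishnaswamy R, Pruhs K, Schewior K and Stein C (2015) A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*.

Ben-David S, Borodin A, Karp R, Tardos G and Wigderson A (1994) On the power of randomization in on-line algorithms. *Algorithmica* 11.

Bubeck S, Lee YT, Li Y and Sellke M (2019) Competitively chasing convex bodies. *STOC*. arXiv:1811.00887.

Chen N, Goel G and Wierman A (2018) Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*.

Chitour Y, Jean F and Long R (2013) A global steering method for nonholonomic systems. *Journal of Differential Equations* 254.

Coron JM, Grüne L and Worthmann K (2020) Model predictive control, cost controllability, and homogeneity. *SIAM Journal on Control and Optimization* 58.

Friedman J and Linial N (1993) On convex body chasing. *Discrete & Computational Geometry* 9.

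Goel G and Hassibi B (2021) Competitive control. arXiv:2107.13657.

Jean F (2001) Complexity of nonholonomic motion planning. *International Journal of Control* 74.

Jean F (2012) Control of nonholonomic systems and sub-Riemannian geometry. arXiv:1209.4387.

Krendelsberger EFP et al. (2026) Model predictive control: systematic design tailored to nonholonomic systems. arXiv:2610.29728.

Lafferriere G and Sussmann HJ (1993) A differential geometric approach to motion planning. In: *Nonholonomic Motion Planning*. Kluwer.

Lin Y, Hu Y, Qu G, Li T and Wierman A (2022) Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312.

Lizárraga DA (2004) Obstructions to the existence of universal stabilizers for smooth control systems. *Mathematics of Control, Signals, and Systems* 16.

Mamakoukas G, MacIver MA and Murphey TD (2018) Feedback synthesis for underactuated systems using sequential second-order needle variations. arXiv:1804.09559.

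Morin P and Samson C (2003) Practical stabilization of driftless systems on Lie groups: the transverse function approach. *IEEE Transactions on Automatic Control* 48.

Murray RM and Sastry SS (1993) Nonholonomic motion planning: steering using sinusoids. *IEEE Transactions on Automatic Control* 38.

Nagel A, Stein EM and Wainger S (1985) Balls and metrics defined by vector fields I: basic properties. *Acta Mathematica* 155: 103–147.

Pan W, Shi G, Lin Y and Wierman A (2021) Online optimization with feedback delay and nonlinear switching cost. arXiv:2111.00095.

Sellke M (2020) Chasing convex bodies optimally. *SODA*.

Shi G, Lin Y, Chung SJ, Yue Y and Wierman A (2020) Online optimization with memory and competitive control. arXiv:2002.05318.

Street B (2011) Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius. *Revista Matemática Iberoamericana* 27.

Westbrook J (1994) Randomized algorithms for multiprocessor page migration. *SIAM Journal on Computing* 23.

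## Appendix: Proof of Proposition 1

We use the local equivalence of distances proved by Nagel, Stein and Wainger (1985, Theorems 2–4), in the following form. Suppose that the smooth fields $h_I$, $|I|\le r$, span the tangent space near a compact set. For a constant vector $v=(v_I)$, put

$$X_{\rho,v}=\sum_{|I|\le r}v_I\,\rho^{|I|}h_I.$$

Then there is $C$ such that, uniformly for $x$ in the compact set and for small $\rho$:

- $d(x,\exp(X_{\rho,v})x)\le C\rho$ whenever $|v|\le1$;
- every $x'$ with $d(x,x')\le\rho$ equals $\exp(X_{C\rho,v})x$ for some $v$ with $|v|\le1$.

This theorem needs no constant-rank assumption.

**Parts (i) and (ii).** Let $X=X_{\rho,v}$ with $|v|\le1$, and let $x(t)=\exp(tX)x$. For small $\rho$, we have $\|DX\|\le C\rho$ along this curve. Since $\frac{d}{dt}X(x(t))=DX\cdot X(x(t))$, Grönwall's inequality gives $|X(x(t))-X(x)|\le C\rho|X(x)|$ for $t\in[0,1]$. Integrating,

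$$|\exp(X)x-x-X(x)|\le C\rho\,|X(x)|. \tag{14}$$

For (i), write $\xi=X_{\rho,v}(x)$ with $|v|\le1$, and take $x'=\exp(X_{\rho,v})x$.

For (ii), write $x'=\exp(X_{C\rho,v})x$, and put $\xi=X_{C\rho,v}(x)\in E(x,C\rho)$. By (14), $|x'-x-\xi|\le C\rho|\xi|$. For small $\rho$, this implies $|\xi|\le2|x'-x|$, and (ii) follows.

**Part (iii).** We use a standard transport argument (compare Street, 2011). Join $x$ to $x'$ in unit time by a control with $|u(t)|\le2\rho$. Let $D(t):T_x\mathcal X\to T_{x(t)}\mathcal X$ be the linearized flow. It satisfies $\|D(t)\|\le C$. Define

$$Y_I(t)=\rho^{|I|}D(t)^{-1}h_I(x(t)).$$

Then

$$\dot Y_I=\rho^{|I|}\sum_k u_k\,D(t)^{-1}[h_k,h_I](x(t)).$$

If $|I|<r$, the $k$-th term equals $(u_k/\rho)Y_{kI}$. If $|I|=r$, write $[h_k,h_I]=\sum_{|J|\le r}b_Jh_J$ with bounded smooth coefficients. The $k$-th term is then $\sum_Ju_kb_J\rho^{r-|J|}Y_J$.

Thus the matrix $Y=(Y_I)$ solves $\dot Y=YS(t)$, where $\|S(t)\|\le C$ uniformly in $\rho$. It follows that $Y(1)=Y(0)P$ with $\|P\|\le C$, that is,

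$$B(x',\rho)=D(1)\,B(x,\rho)\,P.$$

Hence $\sigma_i(x',\rho)\le C\sigma_i(x,\rho)$ for every $i$. Reversing the trajectory gives the opposite inequality. Taking $C_0$ to be the largest of the constants in the three parts completes the proof. ∎
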